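# When Is Lagrangian Monte Carlo Exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian Monte Carlo simulates Riemannian Hamiltonian dynamics with an explicit integrator, which in general preserves neither energy nor volume. We ask when this integrator is exact, in the sense that every short step lands on the true trajectory, and we give a complete answer in all dimensions $D\ge2$. A metric occurs, in suitable coordinates, if and only if it is locally flat, a rank-one symmetric space, or a Damek–Ricci space. No completeness, homogeneity or analyticity is assumed. We also find all admissible coordinates and potentials. It follows that the probability densities on $\mathbb R^D$ for which some metric makes the integrator exact are the multivariate $t$ densities with $1$ or $D$ degrees of freedom, with $2$ or $4$ when that number divides $D$, and with $8$ when $D=16$. For these targets the sampler never rejects, whatever the step size.

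## 1 Introduction

Hamiltonian Monte Carlo (Duane et al., 1987) generates proposals by integrating a mechanical system, and its rejections come from integration error. Girolami and Calderhead (2011) adapted the method to the target through a position-dependent metric $G$, at the price of an implicit integrator. Lan et al. (2012) obtained an explicit integrator, e-RMLMC, by working with velocities and linearizing the velocity update. Their integrator changes phase-space volume, so its acceptance probability contains Jacobian determinants.

Later work has studied the size and cost of these errors. Brofos and Lederman (2022) proved that the integrator has order two and gave a variant with half as many determinants. Hartmann et al. (2022) designed a metric for which the linear algebra is cheap. For special metrics one can also change the integrator, using known geodesics (Byrne and Girolami, 2013) or a hierarchical splitting (Kailas et al., 2026).

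We ask when the original integrator makes no error at all, apart from arriving early or late on the correct trajectory. This is the exceptional case in the theorem of Ge and Marsden (1988) on symplectic integrators that conserve energy. For the ordinary leapfrog method in dimension $D\ge2$, it requires a constant force. For e-RMLMC the question does not seem to have been asked, and there are curved examples. Take $D=2$, $G(x)=(1+\|x\|^2)^{-2}I$ and no force. One step of size $1$ sends position $(1,0)$ and velocity $(0,1)$ to position $(\frac35,\frac45)$ and velocity $(-\frac45,\frac35)$. The true trajectory runs around the unit circle at constant speed, so this step is exact.

We show that exactness forces the metric to be *harmonic*, meaning that its volume density in normal coordinates is radial, and we then determine it. The geometries that occur are those in Heber's (2006) list of homogeneous harmonic spaces, including the nonsymmetric examples of Damek and Ricci (1992). Since we assume no homogeneity, we cannot use Heber's theorem, and we recover these spaces directly from the integrator.

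Section 2 reviews the integrator and defines exactness. Section 3 explains how exactness restricts the metric, and Section 4 gives the classification. Section 5 draws consequences for sampling, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 The Explicit Integrator

Let $U\subset\mathbb R^D$ be open and connected, with $D\ge2$. Let $G$ be a smooth Riemannian metric on $U$, with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and Christoffel symbols $\Gamma$. For a smooth positive density $\pi$, possibly improper, put $\phi=-\log\pi+\frac12\log\det G$ and $b=\operatorname{grad}\phi=G^{-1}\partial\phi$.

At each point $x$ we regard the Christoffel symbols as a commutative product on $\mathbb R^D$:
$$uv=A_x(u,v)=\tfrac12\Gamma_x(u,v),\qquad L_uv=uv,\qquad u^{j+1}=L_u^{\,j}u .$$
The dynamics are
$$\dot x=v,\qquad \dot v=-2v^2-b, \tag{1}$$
and they conserve $H=\phi+\frac12|v|^2$. One e-RMLMC step $(x,v)\mapsto(y,v')$ is
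$$\tilde v=(I+\varepsilon L_v)^{-1}\big(v-\tfrac\varepsilon2b\big),\qquad y=x+\varepsilon\tilde v,\qquad v'=(I+\varepsilon L_{\tilde v})^{-1}\big(\tilde v-\tfrac\varepsilon2b\big), \tag{2}$$
where the first update is evaluated at $x$ and the last at $y$. Each velocity update is Kahan's discretization of a quadratic vector field (see Celledoni et al., 2013). A proposal $(y,v')$ produced by a sequence of steps with Jacobian $J$ is accepted with probability
$$\min\Big\{1,\ e^{H(x,v)-H(y,v')}\,\frac{\det G(y)}{\det G(x)}\,|\det J|\Big\}. \tag{3}$$

**Definition 1.** The pair $(G,\phi)$ is *exact* if the step (2) equals the solution of (1) at some time $t\in[0,2\varepsilon]$ whenever $\varepsilon$ and $\varepsilon|v|$ are small enough, locally uniformly in $x$.

The time $t$ may depend on $x$, $v$ and $\varepsilon$ in any way.

We call (2) with $b=0$ the *free step*. Writing $\delta=y-x$ and using the product at $x$, define
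$$K_x(w)=(I+L_w)^{-1}w,\qquad \lambda(x,y)=(I-L_\delta)^{-1}\delta=-K_x(-\delta). \tag{4}$$
By commutativity, $\delta=K_x(\lambda)$. The free step of size $1$ sends $(x,\lambda(x,y))$ to $(y,-\lambda(y,x))$.

## 3 From Exact Steps to Harmonic Metrics

Let $T_c$ solve $T'=1-cT^2$ with $T(0)=0$. Thus $T_1=\tanh$, $T_0(t)=t$ and $T_{-1}=\tan$. These are the only clocks that an exact integrator can keep (proof in Appendix A).

**Proposition 1.** *If $(G,\phi)$ is exact, there is a constant $c$ such that*
$$\lambda(x,\exp_xt\xi)=T_c(t)\,\xi \tag{5}$$
*for all $x$, all unit vectors $\xi$ and all small $t$. Conversely, (5) implies that $(G,0)$ is exact.*

We call a metric satisfying (5) *$c$-exact*. Its exponential map is, up to a radial rescaling, the birational map $K_x$. Moreover, $-K_x$ is an involution by (4). Comparing this involution with the exchange of $x$ and $y$ gives the main step of the paper (proof in Appendix B).

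**Proposition 2.** *A $c$-exact metric is rational in $x$ and harmonic. If $c=0$, it is flat. If $c\ne0$, there are real polynomials $h(x)$ and $F(x,y)=F(y,x)$, of degree at most two in each argument, such that $h$ is nonconstant and*
$$1-c|\lambda|^2=\frac{h(x)h(y)}{F(x,y)},\qquad F(x,y)\,F(x,x-\lambda)=h(x)^4 . \tag{6}$$

## 4 Exact Lagrangian Monte Carlo

The integrator commutes with affine changes of coordinates, but not with general ones. We must therefore specify both a geometry and a chart. There are three families.

**Jordan charts.** Give $V=\mathbb R^D$ a Jordan product, that is, a commutative product with $[L_u,L_{u^2}]=0$. Let $M$ be any inner product on $V$. Near $0$, let $G$ be the pullback of $M$ by
$$\psi(x)=x+x^2+x^3+\cdots .$$

**Symmetric charts.** Take a rank-one symmetric space: a sphere, a projective or hyperbolic space over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or one of the two octonionic planes. Let $R_\xi=R(\cdot,\xi)\xi$ be its Jacobi operator. Choose $c\neq0$ so that for unit $\xi$ the eigenvalues of $R_\xi$ on $\xi^\perp$ lie in $\{-c,-4c\}$. There are two choices for constant curvature and one otherwise. Define symmetric bilinear maps $\Sigma_w$ by
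$$\Sigma_w(\xi,\xi)=\tfrac13\big(R_\xi w+c|\xi|^2w+2c\langle\xi,w\rangle\xi\big). \tag{7}$$
Choose a point $o$ and any tangent vector $a$ there, and let $K$ be the map in (4) for the product $\Sigma_a/c$. The chart is $\exp_o(t\xi)\mapsto K(T_c(t)\xi)$, for unit $\xi$.

**Siegel charts.** Let $\mathfrak v$ and $\mathfrak z$ be Euclidean spaces, either of which may be zero. Let $J_Z$ be skew maps of $\mathfrak v$, linear in $Z\in\mathfrak z$, with $J_Z^2=-\|Z\|^2I$. Define $[X,X']\in\mathfrak z$ by $[X,X']\cdot Z=J_ZX\cdot X'$. Write points of $\mathbb R^D=\mathfrak v\oplus\mathfrak z\oplus\mathbb Re$ as $X+Z+\theta e$. On $\{h>0\}$, take a positive multiple of
$$\frac{dh^2}{4h^2}+\frac{\|dX\|^2}{h}+\frac{\|dZ+[X,dX]\|^2}{h^2},\qquad h=1-2\theta-\|X\|^2. \tag{8}$$
These are the Damek–Ricci spaces and the real hyperbolic spaces. They include all noncompact rank-one symmetric spaces (Cowling et al., 1991), but most of them are not symmetric.

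**Theorem 1.** *The pair $(G,\phi)$ is exact if and only if, near every point and after an affine change of coordinates, one of the following holds.*

1. *$G$ is a flat metric in a Jordan chart, and $\phi=M(b,\psi)+\mathrm{const}$ for a vector $b$ with $bV=0$.*
2. *$G$ is a rank-one symmetric metric in a symmetric chart, and $\phi$ is constant.*
3. *$G$ is a multiple of (8), and $\phi$ is constant.*

Appendices C and D treat the metric, and Appendix E treats the potential.

Some ingredients are known. Cowling et al. (1991) described the geodesics of (8) by a Cayley transform; see also Csikós and Horváth (2024). Sufficiency in case 3 amounts to recognizing that transform in the velocity update. The first two identities in (16) below are those found by Timorin (2005) for maps that send lines through a point to circles. Tensors like our $\sigma$ link connections to Jordan structures in Svinolupov and Sokolov (1996), and Hildebrand (2013) gives a related link for Hessian metrics.

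## 5 Consequences for Sampling

### 5.1 Multivariate $t$ distributions

Constant $\phi$ means $\pi\propto\sqrt{\det G}$. This yields a short list of proper targets (proof in Appendix F).

**Corollary 1.** *Let $\pi$ be a smooth positive probability density on $\mathbb R^D$. Some metric on $\mathbb R^D$ makes e-RMLMC exact for $\pi$ if and only if $\pi$ is a multivariate $t$ density with $n$ degrees of freedom, where*
$$n\in\{1,D\},\quad\text{or}\quad n\in\{2,4\}\text{ and }n\mid D,\quad\text{or}\quad (n,D)=(8,16).$$
*For such a metric, (3) equals one for every step size and number of steps, whenever the steps are defined.*

For example, put $h=1+\|x\|^2$. The Cauchy density $h^{-(D+1)/2}$ goes with $G=(hI-xx^{\mathsf T})/h^2$, and the density $h^{-D}$ goes with $G=I/h^2$. The values $n=2,4,8$ come from complex, quaternionic and octonionic projective geometry.

### 5.2 Arbitrary targets

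The metrics of Theorem 1 remain useful for other targets if the force is moved outside the linear solves.

**Corollary 2.** *Let $G$ be as in Theorem 1 and let $\phi$ be arbitrary. Apply the kick $v\mapsto v-\frac\varepsilon2b$, then the free step, then the kick again. This explicit reversible map is symplectic in $(x,Gv)$ wherever it is defined. Its acceptance probability is $\min\{1,e^{-\Delta H}\}$, with no Jacobian correction.*

*Proof.* By (11) below, the short free step has a generating function, so it is symplectic. Since $G$ is rational, this is a rational identity, and it extends to all steps. The kicks are symplectic, and the composition is symmetric. ∎

An example is Gaussian linear regression with $m$ observations and a full-rank design matrix $B$. Its Fisher metric, in the coefficients and the noise standard deviation $s$, is $s^{-2}\operatorname{diag}(B^{\mathsf T}B,2m)$. This is case 3 with $\mathfrak v=0$. The resulting sampler is that of Byrne and Girolami (2013) with a rescaled clock, obtained without supplying a formula for geodesics.

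## 6 Conclusions and Discussion

We have found every metric, chart and potential for which the explicit integrator of Lan et al. follows the true trajectories. The answer also gives a local characterization of flat, rank-one symmetric and Damek–Ricci spaces by a single numerical property.

Exactness is stronger than being symplectic or free of rejections. A product of two curved examples has both weaker properties when $\phi$ is constant, but it is not exact. We have not classified the metrics with those properties, nor treated the semi-explicit integrator. Our results also give no mixing rates. It would be useful to know how the acceptance probability behaves for metrics close to those of Theorem 1.

# Appendix: Derivations and Proofs

We use the following standard results.

- In a harmonic manifold, $32\operatorname{tr}R_\xi^3-9\operatorname{tr}(R'_\xi)^2$ is independent of the unit vector $\xi$, where $R'_\xi=(\nabla_\xi R)(\cdot,\xi)\xi$ (Besse, 1978, Chapter 6).
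- If $R'_\xi=0$ for all $\xi$, then $\nabla R=0$. A locally symmetric harmonic manifold is flat or of rank one (Ledger, 1957).
- A real Jordan algebra is power-associative, and its operators $[L_u,L_w]$ are derivations. If it has two generators, it embeds in an associative algebra with the symmetrized product (the Shirshov–Cohn theorem; see McCrimmon, 2004).

A matrix $C$ acts on a bilinear map $B$ by $(C\cdot B)(u,v)=CB(u,v)-B(Cu,v)-B(u,Cv)$. Besides the Levi-Civita connection $\nabla_w=\partial_w+2L_w$, we use $\bar\nabla_w=\partial_w+L_w$. Put
$$\sigma_w=\bar\nabla_wA=\partial_wA+L_w\cdot A,\qquad\text{so that}\qquad \nabla_wA=\sigma_w+L_w\cdot A .$$
Note that $(L_u\cdot A)(w,\cdot)-(L_w\cdot A)(u,\cdot)=2[L_u,L_w]$. The coordinate formula for curvature and the Ricci identity for $A$ therefore read
$$R(u,w)=2\sigma_u(w,\cdot)-2\sigma_w(u,\cdot), \tag{9}$$
$$(\nabla_u\sigma)_w-(\nabla_w\sigma)_u=L_u\cdot\sigma_w-L_w\cdot\sigma_u+\big(\tfrac12R(u,w)-[L_u,L_w]\big)\cdot A. \tag{10}$$

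## A The Rescaling of Time

**Lemma 1.** *Let $\gamma$ be a unit-speed geodesic, $\xi=\dot\gamma$ and $k\in\mathbb R$. Define*
$$\mathcal Tu=\sigma_\xi(\xi,u)+\xi(\xi u)-\xi^2u-ku .$$
*Then $\lambda(\gamma(t_1),\gamma(t_2))=T_k(t_2-t_1)\xi(t_1)$ for all close $t_1,t_2$ if and only if $\mathcal T\xi^j=0$ along $\gamma$ for all $j\ge1$.*

*Proof.* Put $L=L_\xi$. From $\dot\xi=-2\xi^2$ we get $\dot L=kI-L^2+\mathcal T$. Fix $t_2$, and put $s=T_k(t_2-t)$ and $\delta=K_{\gamma(t)}(s\xi)$. Differentiating $(I+sL)\delta=s\xi$, with $\dot s=ks^2-1$, gives
$$(I+sL)(\dot\delta+\xi)=-s\,\mathcal T\delta .$$
The stated formula for $\lambda$ says that $\gamma+\delta$ is constant, so it is equivalent to $\mathcal T\delta=0$. Now expand $\delta=s\xi-s^2\xi^2+\cdots$. ∎

*Proof of Proposition 1.* Set $v=w/\varepsilon$ in Definition 1 and rescale time by $\varepsilon$. This gives a step of size $1$ for the potential $\varepsilon^2\phi$. Letting $\varepsilon\to0$, we see that the free step from $(x,w)$ lies on the geodesic flow at a time in $[0,2]$, for all small $w$. Along a unit-speed geodesic, therefore,
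$$\lambda(\gamma(t_1),\gamma(t_2))=f(t_1,t_2)\dot\gamma(t_1),$$
where $f$ is smooth and antisymmetric, and $\partial_2f(t,t)=1$.

By (4), $u=f(0,\cdot)$ and $f(t_1,\cdot)$ are rational functions of each other. They are thus related by a Möbius transformation:
$$f(t_1,t_2)=\frac{u_2-u_1}{\alpha(t_1)+\beta(t_1)u_2},\qquad u_i=u(t_i).$$
Antisymmetry at $t_2=0$ gives $\alpha=1$. Antisymmetry in general then gives $\beta=-ku$ for a constant $k$. The condition on $\partial_2 f$ becomes $\dot u=1-ku^2$, so $f=T_k(t_2-t_1)$.

It remains to show that $k$ is the same for all geodesics. For close distinct points at distance $d$, let $k(x,y)$ be the constant of the geodesic joining them. It is symmetric, and Lemma 1 gives $k=\langle\sigma_\lambda(\lambda,\lambda),\lambda\rangle/|\lambda|^4$. Where $k\ne0$, differentiating $|\lambda|=T_k(d)$ gives
$$\operatorname{grad}_x|\lambda|=-(1-k|\lambda|^2)\frac{\lambda}{|\lambda|}+\frac{(1-k|\lambda|^2)\,d-|\lambda|}{2k}\operatorname{grad}_xk .$$
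Restrict this to $y=x+K_x(s\xi)$, with $s>0$. Every quantity is rational in $s$ except $d=T_k^{-1}(s)$, which is not. Hence $\operatorname{grad}_xk=0$, and by symmetry $\operatorname{grad}_yk=0$. Since $D\ge2$, close distinct pairs form a connected set. On it $k$ is continuous, and locally constant where nonzero, so $k$ is constant.

Conversely, under (5) the free step is the geodesic flow at the time $t$ defined by $T_c(t|v|)=\varepsilon|v|$. ∎

For a $c$-exact metric, Lemma 1 gives $\sigma_\xi(\xi,\xi)=c|\xi|^2\xi$. Polarizing and using (9), we obtain $\sigma=\Sigma$, with $\Sigma$ defined by (7). In particular, $\langle\sigma_w(u,v),w'\rangle$ is symmetric in $(u,v)$, symmetric in $(w,w')$, and unchanged when the two pairs are exchanged.

## B Proof of Proposition 2

Let $G$ be $c$-exact and put $q=1-c|\lambda|^2$. By (5), $|\lambda|^2=T_c(d)^2$ is symmetric in $x,y$, and
$$\lambda=-\operatorname{grad}_x\ell,\qquad \ell=\int_0^dT_c=\begin{cases}\frac12|\lambda|^2,&c=0,\\[2pt]-\frac1{2c}\log q,&c\ne0.\end{cases} \tag{11}$$

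### B.1 Rationality

For $x,y$ in a small ball, $E=|\lambda|^2$ is a ratio of polynomials in $y$ of degree at most $2D$. Hence the functions $y^\alpha$ and $E(x,y)y^\alpha$, for $|\alpha|\le2D$, are linearly dependent for each $x$. Let $m$ be their largest rank. Choose $m$ of them and points $y_1,\dots,y_m$ whose evaluation determinant is nonzero for some $x$.

Adding one more function and the point $y$ gives a determinant that vanishes identically. Its expansion is a nontrivial relation $P_1+EP_2=0$. Here $P_1,P_2$ are polynomials in $y$ whose coefficients are polynomials in the $E(x,y_i)=E(y_i,x)$, and so are rational in $x$. Thus $E$ is jointly rational, and $G=\frac12\partial_y^2E|_{y=x}$ is rational. Since $U$ is connected, one rational formula holds throughout $U$.

### B.2 Three kinds of primes

Let $\Bbbk=\mathbb C(x)$. By (4), the rings $\Bbbk[\delta]$ and $\Bbbk[\lambda]$ have the same fraction field. Call a prime of $\Bbbk[\delta]$

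- *polar* if $\lambda$ has a pole along it;
- *contracted* if it is not polar and $\det(\partial\lambda/\partial\delta)$ vanishes along it;
- *ordinary* otherwise.

Classify the primes of $\Bbbk[\lambda]$ in the same way, using the inverse map. As for any birational map, the ordinary primes of the two rings correspond bijectively and define the same orders of vanishing. A contracted hypersurface has image of codimension at least two. There are finitely many non-ordinary primes. None vanishes at the origin, so we normalize them to equal $1$ there.

The special feature of (4) is that **$P(\delta)$ and $P(-\lambda)$ are always of the same kind**.

A prime of $\Bbbk[\delta]$ is represented by an irreducible polynomial in $(x,y)$. We call it *fixed* if this polynomial involves only $y$, and *moving* otherwise. By (11), a moving prime is polar exactly when it is a pole of $|\lambda|^2$ (for $c=0$), or a zero or pole of $q$ (for $c\ne0$). So $\lambda(x,y)$ and $\lambda(y,x)$ have the same moving poles. For $c\neq0$, (11) also shows that every polar prime is moving.

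**Lemma 2.** *Every contracted prime of $\Bbbk[\delta]$ is fixed.*

*Proof.* Describing one geodesic from both ends gives the rational identity
$$x+K_x\big(s\lambda(x,y)\big)=y+K_y\big(s'\lambda(y,x)\big),\qquad s'=\frac{1-s}{1-cs|\lambda|^2}.$$
At a generic point of a moving non-polar hypersurface, $A_x$, $A_y$, $\lambda(x,y)$ and $\lambda(y,x)$ are regular, and $q\ne0$. The identity specializes there to an identity of rational functions of $s$. The right side is regular at $s=1$, with value $y$. Thus $(x,\lambda)$ determines $y$, and the hypersurface is not contracted. ∎

**Lemma 3.** *If $c\ne0$, then $q$ is an ordinary prime of $\Bbbk[\lambda]$.*

*Proof.* It suffices to treat $Q=1-c|\delta|^2$. This is irreducible because $D\ge2$. It is moving because its zero set has centre $x$. By Lemma 2, we need only show that it is not polar.

Suppose that it is. By (11), on $Q=0$ the vector $Q\lambda$ is a nonzero constant multiple of $\operatorname{grad}_xQ=2c(\delta-2L_\delta^*\delta)$, where $*$ denotes the $G$-adjoint. Since $(I-L_\delta)\lambda=\delta$, we get
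$$(I-L_\delta)(\delta-2L_\delta^*\delta)=0\quad\text{on } Q=0 .$$
Separating even and odd parts and homogenizing gives, for all $\delta$,
$$\delta^2=-2L_\delta^*\delta,\qquad \delta^3=c|\delta|^2\delta .$$
Pairing the first identity with $\delta$ and with $\delta^2$ gives $\langle\delta^2,\delta\rangle=0$ and $|\delta^2|^2=-2c|\delta|^4$. Differentiating the second in the direction $\delta^2$ gives $\delta^2\delta^2=-c|\delta|^2\delta^2$. Now substitute $\delta^2$ for $\delta$ in $\langle\delta^2,\delta\rangle=0$. The result is $2c^2|\delta|^6=0$, a contradiction. ∎

**Lemma 4.** *Let $W$ be a product of integer powers of normalized polar primes of $\Bbbk[\lambda]$. Let $N\in\mathbb Z$ be its total degree and $W_1$ its linear part at $\lambda=0$. Regard $W$ as a function of $(x,y)$. Along unit-speed geodesics near a generic point,*
$$W(\gamma(t_1),\gamma(t_2))=q^{N/2}\exp\int_{t_1}^{t_2}W_1(\dot\gamma)\,dt. \tag{12}$$
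*In particular, $W(x,y)W(y,x)=q^N$.*

*Proof.* We may assume that $W$ is prime. Let $\mathcal D=\sum_i\lambda^i\partial/\partial x^i$, with $y$ held fixed. Along a geodesic, $\mathcal D=T_c(t_2-t_1)\,\partial/\partial t_1$. Hence
$$\mathcal Dx=\lambda,\qquad \mathcal D\lambda=-\lambda-2\lambda^2+c|\lambda|^2\lambda ,$$
so $\mathcal D$ preserves $\Bbbk[\lambda]$.

Some coordinate $y^i$ has a pole along $W$, while $\mathcal Dy^i=0$. Taking its logarithmic derivative shows that $W$ divides $\mathcal DW$. The quotient has degree at most two. Comparing the terms of degree zero, of degree one and of top degree gives
$$\mathcal D\log W=-W_1(\lambda)+Nc|\lambda|^2 .$$
Since $\mathcal D\log q=2c|\lambda|^2$, integration in $t_1$ proves (12). ∎

**Lemma 5.** *There are no contracted primes.*

*Proof.* Let $j=\det(\partial\delta/\partial\lambda)$. By Lemma 2 it factors as
$$j=PW,\qquad P=z(x-\lambda)/z(x).$$
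Here $W$ is as in Lemma 4, and $z$ is a polynomial of some degree $m$ whose prime factors are exactly the contracted primes of $\Bbbk[\delta]$.

By (11), $G(x)\,\partial_y\lambda=-\partial_x\partial_y\ell$, so $j/\det G(x)$ is symmetric in $x,y$. Together with (12), this shows that along a geodesic
$$\rho(t_1)\,P(\gamma(t_1),\gamma(t_2))$$
is symmetric in $t_1,t_2$ for some smooth nonvanishing $\rho$. Equating its two partial derivatives on the diagonal shows that $\rho$ is proportional to $z(\gamma)^{-2}$.

Put $u_i=T_c(t_i)$, so that $T_c(t_2-t_1)=(u_2-u_1)/(1-cu_1u_2)$. Then
$$(1-cu_1u_2)^m\,z(\gamma(t_1))^{-2}\,P(\gamma(t_1),\gamma(t_2))$$
is symmetric, and is a polynomial of degree at most $m$ in $u_2$. By interpolation it is a polynomial of degree at most $m$ in each variable. Setting $u_1=u_2$ and varying the direction of $\gamma$, we conclude that
$$q^m\,z(y)^{-2}\ \text{ is a polynomial in }\lambda\text{ of degree at most }2m .$$

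Suppose that $c=0$ and $z$ is nonconstant. At a generic zero of $z(y)$ the vector $\lambda$ is regular, so $z(y)^{-2}$ would be finite there, which is impossible.

Suppose that $c\ne0$. By Lemma 3, $z(y)$ has order zero along $q$. The polynomial above is therefore divisible by $q^m$, and by its degree the quotient does not depend on $\lambda$. So $z$ is constant in this case too. ∎

### B.3 Conclusion of the proof

We now have $j=W$. Symmetry of $j/\det G(x)$ and Lemma 4 give
$$j(x,y)^2\,\frac{\det G(y)}{\det G(x)}=j(x,y)\,j(y,x)=q^N .$$
So the volume density in the chart $\lambda(x,\cdot)$ is radial, and $G$ is harmonic by (5).

If $c=0$, the density in normal coordinates is identically $1$. Its quadratic Taylor term gives $\operatorname{Ric}=0$. Its quartic term is then $-\frac1{180}\operatorname{tr}R_\xi^2$, so $R=0$.

Let $c\neq0$, and let $F_0(x,y)$ be the product of the polynomials representing the polar primes. It is symmetric up to sign and does not vanish identically on the diagonal, so it is symmetric. Its degree $r$ in $y$ is positive, since otherwise (11) would make $\lambda$ independent of $y$.

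We apply Lemma 4 twice. The first function is $p=F_0(x,x-\lambda)/F_0(x,x)$, whose linear part is $-\frac12d\log F_0(x,x)$. The second is $F_0(x,y)/F_0(x,x)$. This has order zero along every ordinary prime, so by Lemma 5 it is a product of powers of polar primes of $\Bbbk[\lambda]$. For some integer $N'$ we obtain
$$p^2=q^r\,\frac{F_0(x,x)}{F_0(y,y)},\qquad \frac{F_0(x,y)^2}{F_0(x,x)F_0(y,y)}=q^{N'}. \tag{13}$$

Take orders along the ordinary prime $q$. The first identity shows that $F_0(y,y)$ has order $r$, and the second then gives $N'=-r$. Next take orders in the second identity along a prime factor of $F_0(x,y)$. This shows that $r$ divides $2$.

Put $F=F_0^{2/r}$, scaled so that $F(x_0,x_0)=1$ at a generic real point $x_0$. It is real, because the set of polar primes is invariant under conjugation. By (13), $q^2F(x,y)^2=F(x,x)F(y,y)$. Hence $h(y)=q(x_0,y)F(x_0,y)$ satisfies $h(y)^2=F(y,y)$. So $h$ is a polynomial of degree at most two, and it is nonconstant because it vanishes along $q$. Both identities in (6) now follow from (13), with signs fixed on the diagonal. ∎

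## C Jordan and Siegel Charts

**Lemma 6.** *The $0$-exact metrics are, locally, the flat metrics in Jordan charts.*

*Proof.* If $G$ is $0$-exact, then $R=0$, and hence $\sigma=0$. By (10), $[L_\xi,L_w]$ is a derivation. Applying it to $\xi^2$ gives
$$L_{\xi^3}=3L_\xi L_{\xi^2}-2L_\xi^3 .$$
Lemma 1 gives $\xi^4=\xi^2\xi^2$, whose derivative is
$$L_{\xi^3}+L_\xi L_{\xi^2}+2L_\xi^3=4L_{\xi^2}L_\xi .$$
Together these give $[L_\xi,L_{\xi^2}]=0$, so $A_x$ is a Jordan product. By (5), the normal coordinates at $x$ are $\lambda=\delta+\delta^2+\cdots=\psi(\delta)$.

Conversely, take a Jordan chart and embed the subalgebra generated by $x$ and $\delta$ in a unital associative algebra. With associative products and $m=(1-x)^{-1}$,
$$\psi(x+\delta)-\psi(x)=m\,(\delta+\delta m\delta+\delta m\delta m\delta+\cdots)\,m .$$
On this subalgebra $d\psi_x(u)=mum$, and $A_x=\frac12(d\psi)^{-1}d^2\psi$ is given by $A_x(u,v)=\frac12(umv+vmu)$. The right side is therefore $d\psi_x(\lambda(x,x+\delta))$, which is (5) with $c=0$. ∎

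**Lemma 7.** *The metric (8) is $1$-exact. Its product at the origin is the Jordan product*
$$(X+Z+\theta e)^2=(\theta X+J_ZX)+2\theta Z+(\theta^2-|Z|^2)\,e. \tag{14}$$

*Proof.* Formula (14) is read from the Euler–Lagrange equations of (8) at the origin. It is also the squaring rule for the matrices $\begin{pmatrix}\theta+Z&X\\0&0\end{pmatrix}$, where $Z$ lies in the Clifford algebra of $\mathfrak z$. So the product is Jordan.

The maps
$$(X,Z,h)\mapsto(X+X_0,\ Z+Z_0-[X_0,X],\ h),\qquad (X,Z,h)\mapsto(sX,s^2Z,s^2h)$$
are isometries, are affine in $(X,Z,\theta)$, and generate a transitive group. It therefore suffices to check (5) at the origin.

First let $\mathfrak v=\mathbb C$ and $\mathfrak z=i\mathbb R$, and put $\zeta=\theta+Z$. Then (8) is the Hermitian metric $-\partial\bar\partial\log h$, and $\lambda(0,\cdot)=(X,\zeta)/(1-\zeta)$. Since $1-|\lambda|^2=h/|1-\zeta|^2$, the metric in the chart $\lambda$ is $-\partial\bar\partial\log(1-|\lambda|^2)$. Its unit-speed geodesics through $0$ are $\tanh(t)\,\xi$, as required.

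In general, a vector $X+Z+\theta e$ lies in the span of $X$, $J_ZX$, $Z$ and $e$. This span is a subalgebra for (14). Because $[X,J_ZX]=\|X\|^2Z$, its intersection with the domain is an orbit of affine isometries, so it is totally geodesic. It is a copy of the complex case, or of a totally geodesic subspace of that case. Hence (5) holds. ∎

## D Recovering the Metric When $c\ne0$

### D.1 The product at a point

Let $G$ be $c$-exact with $c\ne0$. Write
$$F(x,x+\delta)/h(x)^2=1-\tau(\delta)+\nu(\delta),$$
where $\tau=2\langle a,\cdot\rangle$ is linear and $\nu$ is quadratic. Since $\deg h\le2$, the first identity in (6) gives
$$h(x+\delta)/h(x)=1-\tau(\delta)+\nu(\delta)-c|\delta|^2 \tag{15}$$
and $(1-\tau+\nu)|\lambda|^2=|\delta|^2$. By (11), $(1-\tau+\nu)\lambda$ is a polynomial of degree at most two in $\delta$. So it equals $\delta+\delta^2-\tau(\delta)\delta$. Expanding these relations and the second identity in (6), we obtain
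$$\begin{aligned}
\langle\xi^2,\xi\rangle&=\tfrac12\tau(\xi)|\xi|^2, & |\xi^2|^2&=\nu(\xi)|\xi|^2,\\
\tau(\xi^2)&=\tau(\xi)^2-2\nu(\xi), & \xi^3&=\tau(\xi)\xi^2-\nu(\xi)\xi .
\end{aligned} \tag{16}$$
The first identity shows that $\tau=-dh/h$ is locally bounded. Hence $h$ has no zero in $U$, and (15) and (16) hold throughout $U$. Since $h$ is nonconstant, $a\ne0$ on a dense open set.

**Lemma 8.** *Where $a\neq0$, the product $A/|a|$ is isometric to one of the form (14), with $e=a/|a|$.*

*Proof.* Rescale the product so that $a=e$. The first three identities in (16) give $\nu(e)=1$ and $e^2=e$. Put $\Lambda=L_e$ and $\Pi=2\Lambda-I$, and substitute $\xi=e+w$ with $w\perp e$. The terms linear in $w$ give
$$\Lambda w\perp e,\qquad \nu(e,w)=0,\qquad \Pi^2w=\Pi w .$$
The quadratic terms give
$$-\langle e,w^2\rangle=\langle\Pi w,w\rangle=|\Pi w|^2=\nu(w),\qquad \Lambda(w^2)+2w(\Lambda w)=2w^2-\nu(w)e .$$
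Thus $\Pi$ is an orthogonal projection on $e^\perp$. Let $\mathfrak v$ be its kernel and $\mathfrak z$ its image, so that $\Lambda=\frac12$ on $\mathfrak v$ and $\Lambda=1$ on $\mathfrak z$.

For $X\in\mathfrak v$ and $Z\in\mathfrak z$, the last equation gives $Z^2=-|Z|^2e$ and $ZX\in\mathfrak v$. The second identity in (16) gives $X^2=0$. Define $J_ZX=2ZX$. The first two identities in (16), at $\xi=X+Z$, give $\langle J_ZX,X\rangle=0$ and $|J_ZX|=|Z||X|$. ∎

### D.2 The curvature at a point

Fix a point with $a\ne0$. Its *model* is the metric (8) built from Lemma 8. A superscript $0$ denotes a tensor of the model at the origin.

**Lemma 9.** *At this point, $\sigma=c\sigma^0$, $R=cR^0$ and $R'_\xi=c|a|\,(R^0)'_\xi$.*

*Proof.* By (15), $\tau=-dh/h$ and $\nu=c|\cdot|^2+d^2h/(2h)$, where the Hessian $d^2h$ is constant. Formula (14) gives $2\nu(w\xi,\xi)=\tau(w)\nu(\xi)$. Differentiate the expressions for $\tau$ and $\nu$, using this relation, (16), and $(\partial_wG)(\xi,\xi)=4\langle w\xi,\xi\rangle$. The result is
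$$(\bar\nabla_w\tau)(\xi)=2c\langle w,\xi\rangle,\qquad (\bar\nabla_w\nu)(\xi)=2c\langle\tau(\xi)\xi-\xi^2,w\rangle. \tag{17}$$
Now apply $\bar\nabla_w$ to the last two identities in (16). With the symmetries of $\sigma$, this gives
$$\sigma_a=cA, \tag{18}$$
$$\sigma_w(\xi,\xi^2)+(L_\xi-\tau(\xi))\,\sigma_w(\xi,\xi)=2c\langle w,\xi\rangle\xi^2-2c\langle\tau(\xi)\xi-\xi^2,w\rangle\xi. \tag{19}$$
After division by $c|a|$, these are linear equations for $\sigma/c$ that involve only the product (14). By Lemma 7, $\sigma^0$ solves the same equations.

Let $B=\sigma/c-\sigma^0$. By (18) and symmetry, $\langle B_w(u,v),w'\rangle$ vanishes when any argument is $e$. Put $\xi=e+u$, with $u\perp e$, in the homogeneous version of (19). Its quadratic terms give
$$2B_w(u,\Lambda u)+\Lambda B_w(u,u)=2B_w(u,u).$$
Suppose that $\langle B_w(u,v),w'\rangle\ne0$ for four eigenvectors of $\Lambda$. By polarization, the eigenvalues of $u,v,w'$ sum to $2$. By symmetry, so do those of any three of the four vectors. All four eigenvalues would then equal $\frac23$, whereas they lie in $\{\frac12,1\}$. So $B=0$, and (9) gives $R=cR^0$.

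Finally, put $u=\xi$ in (10) and evaluate at $(\xi,\xi)$. Since $\sigma=\Sigma$, the left side is $\frac13R'_\xi w$. The commutator term vanishes because $A$ is Jordan. The remaining terms are bilinear in $(A,\sigma)$, which gives the last claim. ∎

By (7) and (18), $R_e^0=2I-6\Lambda$ on $e^\perp$. It equals $-1$ on $\mathfrak v$ and $-4$ on $\mathfrak z$. By dilation, the same holds for the unit tangent along the geodesic $\mathbb Re\cap\{h>0\}$. Parallel transport along this geodesic preserves $\mathfrak v$ and $\mathfrak z$, because $\Lambda$ does. Hence $(R^0)'_e=0$.

### D.3 The two cases

*Suppose that $|a|^2=c$ at some point.* Scale $G$ so that $c=1$. By Lemmas 8 and 9, an affine map matches $G$, $A$ and $\sigma$ at that point with those of the model. The two metrics then have the same second-order Taylor polynomial. By (15) and (16) they also have the same $h$, up to a constant factor. For both, (6) gives
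$$2c\,h(x)^2G(x)=\partial_y^2\big[F(x,y)-h(x)h(y)\big]_{y=x},$$
so $h^2G$ is a polynomial of degree at most two. The metrics therefore coincide, and $G$ is as in case 3.

*Suppose that $|a|^2\ne c$ everywhere.* Both $G$ and its model at a point with $a\ne0$ are harmonic. Comparing $32\operatorname{tr}R_\xi^3-9\operatorname{tr}(R'_\xi)^2$ for the two by Lemma 9, we find that
$$(|a|^2-c)\operatorname{tr}\big((R^0)'_\xi\big)^2$$
is independent of the unit vector $\xi$. It vanishes at $\xi=e$. Hence $R'_\xi=0$ for all $\xi$ on a dense set, and $G$ is locally symmetric. Being harmonic and not flat, it has rank one. Its Jacobi eigenvalues lie in $\{-c,-4c\}$. Equation (18) holds everywhere by continuity, so (5) identifies the coordinates near any point as a symmetric chart. Thus $G$ is as in case 2.

### D.4 Every symmetric chart is exact

First consider a metric (8) that is a symmetric space. Equations (17) and (18) give
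$$\nabla_wa=cw-\Sigma_w(a,a)/c. \tag{20}$$
Since $\Sigma$ is parallel, we can differentiate $A=\Sigma_a/c$ and compare with $\nabla_wA=\Sigma_w+L_w\cdot A$. Together with Lemmas 1 and 7, this gives
$$L_w\cdot A=-c^{-2}\,\Sigma_{\Sigma_w(a,a)},\qquad A\text{ is Jordan},\qquad \Sigma_\xi(\xi,\xi^j)=c|\xi|^2\xi^j. \tag{21}$$
These algebraic statements involve only the inner product, $\Sigma/c$ and $a$, and they are homogeneous in $a$. The isotropy group is transitive on unit vectors, so they hold for every $a$. A compact space and its noncompact dual have the same $\Sigma/c$. So (21) holds for $A=\Sigma_a/c$ on every rank-one symmetric space.

On any such space, (20) has a local solution with any prescribed value at $o$. To see this, note that the Hessian of $\ell(\cdot,o')=\int_0^dT_c$ has eigenvalues $1-cT_c(d)^2$, $1$ and $1+cT_c(d)^2$. These occur on the radial direction and on the Jacobi eigenspaces for $-c$ and $-4c$, respectively. It follows from (7) that $a=c\operatorname{grad}\ell(\cdot,o')$ solves (20). As $o'$ varies, these solutions take all small values at each point. The Frobenius integrability condition for (20) is polynomial in $a$, so it holds identically.

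Given a solution, put $A=\Sigma_a/c$. By (20) and (21), $\nabla_wA=\Sigma_w+L_w\cdot A$. The torsion-free connection $\nabla-2A$ then has curvature
$$R(u,w)-2\Sigma_u(w,\cdot)+2\Sigma_w(u,\cdot),$$
which vanishes by (7) and the first Bianchi identity. In its affine coordinates, $A=\frac12\Gamma$ and $\sigma=\Sigma$. Lemma 1 and (21) show that the metric is $c$-exact. By (5), these coordinates are the symmetric chart for $a(o)$.

## E The Potential

Let $(G,\phi)$ be exact. The preceding appendices determine $G$ and show that every $A_x$ is Jordan. We work on the open set where $b\neq0$.

Expand the position given by (2) and the solution of (1) at time $\varepsilon$. Their difference is
$$\tfrac16\varepsilon^3\big(2c|v|^2v+\partial_vb-bv\big)+O(\varepsilon^4).$$
Exactness forces the leading coefficient to be parallel to $v$. Hence $\partial_vb=bv+\kappa v$ for a scalar $\kappa(x)$. Since $\nabla b=3L_b+\kappa I$ is a Hessian, $L_b$ is self-adjoint.

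Next put $\mu(x,y)=(I-L_\delta)^{-1}b(x)$. The step from $x$ to $y$ has
$$\varepsilon v=\lambda(x,y)+\tfrac12\varepsilon^2\mu(x,y),\qquad -\varepsilon v'=\lambda(y,x)+\tfrac12\varepsilon^2\mu(y,x).$$
It conserves $H$ for all small $\varepsilon$. Therefore
$$|\mu|^2\quad\text{and}\quad\phi(x)+\tfrac12\langle\lambda,\mu\rangle\quad\text{are symmetric in }x,y. \tag{22}$$
To first order in $\delta$, the first condition gives $\langle b,\partial_wb\rangle=0$ for all $w$. Thus $b^2=-\kappa b$ and $\partial_bb=0$. So $b$ is constant along short segments $x+sb$.

On such a segment put $\rho(s)=1/|b|$. Then $b^2=-\rho'b/(2\rho)$. For the points with parameters $s_1,s_2$, we find
$$\lambda=(s_2-s_1)\mu,\qquad |\mu|^{-1}=\rho(s_1)+\tfrac12(s_2-s_1)\rho'(s_1).$$
The first condition in (22) now says that the trapezoidal rule integrates $\rho'$ exactly. Hence $\rho$ is a polynomial of degree at most two. The second says
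$$(s_2-s_1)|\mu|^2=\int_{s_1}^{s_2}\rho^{-2}\,ds .$$
Its cubic term about the midpoint gives $4\rho\rho''=3\rho'^2$, which forces such a polynomial to be constant.

Thus $b^2=0$ and $\kappa=0$. The identity $L_{b^3}=3L_bL_{b^2}-2L_b^3$, valid in every Jordan algebra, gives $L_b^3=0$. Since $L_b$ is self-adjoint, $L_b=0$, and hence $\partial b=0$. By connectedness, $b$ is a constant vector on $U$.

If $c\ne0$, Lemma 8 shows that $L_b=0$ forces $b=0$, because $\Lambda$ is invertible. If $c=0$, then $b$ is parallel and annihilates the algebra, so $\phi$ is as in case 1.

Conversely, in case 1 we have $\psi(x+sb)=\psi(x)+sb$. So $\operatorname{grad}\phi=b$ and $A_x(b,\cdot)=0$ everywhere. The step (2) is then a free step between two kicks. In the coordinates $\psi$, it is the leapfrog step for a constant force, which is exact. This completes the proof of Theorem 1. ∎

## F Proof of Corollary 1

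Suppose that $(G,\phi)$ is exact on $\mathbb R^D$ and $\pi$ is integrable.

First let $c=0$. If $b\ne0$, then $\pi(x+sb)=e^{-s|b|^2}\pi(x)$, which is not integrable. If $b=0$, then $\pi\propto|\det d\psi|$. Since $\psi$ is birational, this integrates to the volume of $\mathbb R^D$, which is infinite.

Next let $c>0$. At a point with $a\ne0$, (15) gives
$$h(x+se)/h(x)=(1-|a|s)^2-cs^2 .$$
This has a real zero, whereas $h$ has no zero in $U=\mathbb R^D$.

So $c<0$, and the geometry is that of a compact rank-one symmetric space. By (15) and (16), $h/h(0)$ is positive and has a positive definite quadratic part. Put $n=1+\dim\mathfrak z$. Formula (14) gives
$$d\log\sqrt{\det G}\,(\xi)=2\operatorname{tr}L_\xi=\tfrac12(D+n)\,\tau(\xi).$$
Hence $\pi\propto|h|^{-(D+n)/2}$, a $t$ density with $n$ degrees of freedom. The number $n-1$ is the multiplicity of the Jacobi eigenvalue $-4c$. So $n$ is $1$ or $D$ for constant curvature, and $2$, $4$ or $8$ for the complex, quaternionic or octonionic spaces.

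Conversely, take the corresponding compact space with $c=-1$, and its symmetric chart with $a=0$. This chart, $\exp_o(t\xi)\mapsto\tan(t)\,\xi$, maps the open ball of radius $\pi/2$ diffeomorphically onto $\mathbb R^D$. The metric is analytic, so the criterion of Lemma 1 holds everywhere. By (15), $h\propto1+\|x\|^2$. Affine maps then give every $t$ density with this $n$.

Finally, short free steps preserve $H$ and, by (11), the volume $\det G\,dx\,dv$. Both statements are rational identities in $(x,v,\varepsilon)$. They therefore hold for every step that is defined, and (3) equals one. ∎
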